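# How Many Representatives Does a Pruned Multicriteria Path Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The framing algorithms of Hanusse, Ilcinkas and Lentz approximate Pareto sets for $d$ criteria by discarding a path when $d$ kept paths represent it. We ask how many representatives are really needed. For fixed $d\ge2$, we study all elimination rules that see only path costs and guarantee a $(1+\varepsilon)$-approximation however they are applied. The width of a rule is the number of costs it may have to keep within a range of ratio two.

With one representative, the optimal width for $n$ vertices is $\Theta((n/\varepsilon)^{d-1})$. Two representatives make it independent of $n$ in every dimension. With fewer than $d$, however, a width independent of $n$ must be exponential in a power of $1/\varepsilon$. With $d$ representatives, it becomes polynomial in $1/\varepsilon$. Finally, if representatives may not have a larger cost sum than the path they replace, as in the framing algorithms, then the optimal width is $\Theta(n)$ for each fixed small $\varepsilon$.

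**2012 ACM Subject Classification** Theory of computation → Shortest paths

**Keywords and phrases** Approximate Pareto set, elimination rule, framing, lower bounds

## 1 Introduction

### 1.1 Context and Motivation

A label-based algorithm for multicriteria shortest paths stores a few paths at each vertex and extends them along the outgoing arcs. To save space, it may discard a path that is close to a stored one. Each such decision makes a small error, and errors made at successive vertices add up. The usual remedy is to work at precision $\varepsilon/n$, which multiplies the bound on the number of stored paths by $n^{d-1}$.

Hanusse, Ilcinkas and Lentz [7] found another remedy. Their *weak framing property* gives a discarded path $d$ representatives, placed around it so that one of them can always absorb the error made so far. Errors then stop accumulating. On the other hand, arbitrarily many paths of almost equal cost may be impossible to discard.

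The number of representatives thus appears as a resource. *What does each additional representative buy, and is $d$ the right number?*

### 1.2 Problem Description and State of the Art

The input is a directed graph with a source $s$ and at most $n$ other vertices. Parallel arcs are allowed, and each arc has a weight in $\mathbb R_{\ge0}^d$. The cost of a path is the sum of its arc weights. A cost $q$ *dominates* $p$ if $q\le p$ in every coordinate, and *covers* $p$ if $q\le(1+\varepsilon)p$. The *rank* of a cost is the sum of its coordinates. The goal is to cover every path from $s$ by a kept path with the same destination.

An *elimination rule* lists the sets of kept costs that justify discarding a given cost. Its *arity* bounds the size of these sets. It is *safe* if every way of applying it achieves the goal, and its *width* is the number of costs it may have to keep in $[1,2]^d$. Section 2 gives the formal definitions.

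Papadimitriou and Yannakakis [11] showed that $O(\varepsilon^{-(d-1)})$ costs suffice to cover all costs in such a range when the selection is made only once. Repeated pruning at precision $\varepsilon/n$ [12, 15] gives arity one and width $O((n/\varepsilon)^{d-1})$. The weak framing property has arity $d$ and is safe for every $n$, but its width is infinite. For Subset Sum, Kellerer et al. [8] avoid accumulation by keeping the smallest and the largest value of each interval.

Other methods use information that a rule does not have. Goldin and Salzman [6] maintain linked pairs of paths, which record earlier eliminations. Ashvinkumar, Bernstein and Karczmarz [4] let the precision depend on the position of an arc in the graph. Our lower bounds do not apply to such methods, and they are not lower bounds on the running time of arbitrary algorithms.

### 1.3 Contributions

Table 1 gives our bounds on the smallest width of a safe rule. A rule is *rank-monotone* if no representative has a larger rank than the cost it replaces.

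| Class of rules | Lower bound | Upper bound | Ref. |
|---|---|---|---|
| Arity $1$ | $\Omega((n/\varepsilon)^{d-1})$ | $O((n/\varepsilon)^{d-1})$ [12, 15] | Theorem 11 |
| Arity $k$, $2\le k<d$ | $\frac14\min(n^c,2^{\varepsilon^{-c}})$ | $\min(O((n/\varepsilon)^{d-1}),2^{\varepsilon^{-O(1)}})$ | Theorems 9, 14 |
| Arity $k\ge d$ | $\Omega(\varepsilon^{-(d-1)})$ (immediate) | $\varepsilon^{-O(1)}$ | Theorem 8 |
| Arity $k\ge d$, rank-monotone | $\Omega(n/\varepsilon)$ | $n\,\varepsilon^{-O(1)}$ | Theorems 15, 16 |

**Table 1** Optimal widths for fixed $d\ge2$ and $0<\varepsilon\le1/12$. The constant $c>0$ depends only on $d$.

The main results are the three lower bounds that involve $n$. They assume no regularity of the rule, such as translation invariance or computability.

- The first shows that classical rounding is optimal for one representative, in both $n$ and $\varepsilon$.
- The second shows that the number $d$ used in [7] is an exact threshold. A width polynomial in $1/\varepsilon$ and $\log n$ is achievable if and only if $d$ representatives are allowed.
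- The third shows that processing paths by increasing rank, as the Meta Rank algorithm of [7] does, costs a factor $n$. It holds for every deterministic `Sample` function that sees only costs.

## 2 Preliminaries

**Notations and Remarks.** Throughout, $d\ge2$ is fixed, $n\ge1$ and $0<\varepsilon\le1/12$. Hidden constants depend only on $d$. We write $\mathbf 1=(1,\dots,1)$, and $\|\cdot\|$ is the $\ell_1$ norm. All paths start at $s$.

▶ **Definition 1** (Rule). *A* rule *is a set of pairs $(p,F)$, where $p\in\mathbb R_{\ge0}^d$ and $F\subset\mathbb R_{\ge0}^d$ is finite and nonempty. For such a pair, we say that $F$* eliminates *$p$. A set $Y$* represents *$p$ if $p\in Y$ or if a subset of $Y$ eliminates $p$. The rule has* arity *$k$ if $|F|\le k$ in every pair. It is* rank-monotone *if, in every pair, $\mathrm{rank}(q)\le\mathrm{rank}(p)$ for all $q\in F$.*

▶ **Definition 2** (Safety). *A* run *of a rule on a graph is a finite set of* kept *paths that contains the empty path, is closed under taking prefixes, and satisfies the following condition. For every kept path extended by one arc, the cost of the extension is represented by the kept costs at its destination.*

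*The rule is* safe *if, in every run on every graph with at most $n$ vertices besides $s$, each path is covered by a kept path with the same destination.*

▶ **Definition 3** (Width). *The* width *of a rule is the least $\omega$ such that every finite $X\subset[1,2]^d$ has a subset of size at most $\omega$ that represents all points of $X$.*

Every subset of a safe rule is safe. Every safe rule has width $\Omega(\varepsilon^{-(d-1)})$. Indeed, a grid of step $3\varepsilon$ in $[1,2]^d$ contains that many points of equal rank, none of which covers another, and these can be the weights of parallel arcs.

**Framing as a Rule.** In [7], the set $\{q^{(1)},\dots,q^{(d)}\}$ eliminates $p$ when each $q^{(i)}$ covers $p$, exceeds $p$ in no coordinate other than $i$, and has rank at most $\mathrm{rank}(p)$. The proof of [7, Theorem 4] shows that this rule is safe for every $n$. On a segment of direction $(1,-2,0,\dots,0)$, only $p$ itself can play the role of $q^{(2)}$. The width is therefore infinite.

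**Tools.** We use the following standard facts. The first three can be found in [9].

- *Helly's theorem.* If finitely many convex sets in a space of dimension $d-1$ have no common point, then at most $d$ of them already have none.
- A family of $K$ affine functions on $\mathbb R^d$ takes $O(K^d)$ sign vectors.
- *The net theorem.* A finite set system of VC-dimension at most $v$, with $v\ge1$, and fractional transversal number at most $2$ has a transversal of size $O(v)$.
- The closed in-neighbourhoods of a tournament have fractional transversal number less than $2$ [3].
- *Tarski's theorem* [14]. Every order-preserving map from $[1,2]^d$ to itself has a fixed point.
- *Hoeffding's inequality.* The mean of $W$ independent centred variables, each ranging in an interval of length one, is below $-\eta$ with probability at most $e^{-2\eta^2W}$.

## 3 Rules Based on Cells

### 3.1 Elimination Criterion

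We first build a safe rule without regard to its arity. It preserves the minima of finitely many weighted sums, as directional coresets do [1], but separately in each small cell.

Let $M$ be the least power of two with $M\ge2(d+3)/\varepsilon$, and let $B=M^2$. The *bins* are $\{0\}$ and the intervals
$$[\,2^m(1+j/B),\ 2^m(1+(j+1)/B)\,),\qquad m\in\mathbb Z,\quad 0\le j<B.$$
A *cell* is a product of $d$ bins. For $x>0$, write $x=2^m\hat x$ with $m\in\mathbb Z$ and $\hat x\in[1,2)$, and put $\hat0=0$. We apply this notation to vectors coordinatewise. A *test* is a vector $\alpha\in\{0,\dots,B\}^d$.

▶ **Definition 4** (Cell rule). *Fix a tolerance $\delta\ge0$. A set $F$* surrounds *$p$ if $F$ lies in the cell of $p$ and, for every test $\alpha$, some $q\in F$ satisfies $\alpha\cdot\hat q\le\alpha\cdot(\hat p+\delta\mathbf 1)$. In the rule $\mathcal E_\delta$, the set $F$ eliminates $p$ if it surrounds a point that dominates $p$.*

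To prove safety, we measure by a potential how far a cost $x$ exceeds a target $t$. The potential must be concave on each bin, and must grow slowly when $x$ and $t$ move together.

▶ **Lemma 5.** *There is a function $\psi:\mathbb R_{\ge0}\times[0,1]\to\mathbb R_{\ge0}$, nondecreasing in its first argument, such that:*

1. *$\psi(x,t)\ge M(x-t)-2$;*
2. *$\psi(x+z,t+z)\le\psi(x,t)+z$ for $0\le z\le1-t$;*
3. *$\psi(\cdot,t)$ vanishes on $[0,1/M)$, and on each bin it is a minimum of finitely many affine functions with slopes in $\{0,\dots,M\}$.*

**Proof.** For $x\ge0$ and $\theta>0$, define
$$r(x,\theta)=\begin{cases}\min(x-g,\ g'-\theta)&\text{if $x$ and $\theta$ lie in the same bin $[g,g')$,}\\ \max(x-\theta,\ 0)&\text{otherwise.}\end{cases}$$
The two formulas agree on the boundary of $[g,g']^2$, so $r$ is continuous. It is nondecreasing in $x$ and at least $\max(x-\theta,0)$. As a function of $x$, it vanishes below the bin of $\theta$. On each bin it is a minimum of at most two affine functions of slope $0$ or $1$. Put
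$$\psi(x,t)=\sum_{j=M+1}^{2M}r(x,\ t+j/B).$$
The offsets $j/B$ lie in $(1/M,2/M]$, and $1/M$ is an endpoint of a bin. This gives (1) and (3).

The map $z\mapsto r(x+z,\theta+z)$ is continuous and piecewise linear. Its slope is $\pm1$ while the two arguments share a bin, and $0$ otherwise. The thresholds $t+z+j/B$ lie below $2$, where bins have length at most $1/B$, so they lie in distinct bins. Hence at most one term has a nonzero slope at any time, which gives (2). ◀

▶ **Theorem 6.** *The rule $\mathcal E_\delta$ is safe whenever $\delta\le1/(dMn)$. In particular, $\mathcal E_0$ is safe for every $n$.*

**Proof.** Consider a run and a path $P$ of cost $(P_1,\dots,P_d)$. We may assume that $P$ is simple, so it has at most $n$ arcs. Multiplying a criterion by a power of two preserves the rule, so we may also assume that each $P_i$ lies in $\{0\}\cup(1/2,1]$. Put $\Psi(q,t)=\sum_i\psi(q_i,t_i)$.

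Let $t$ be the cost of the first $j$ arcs of $P$. We show by induction on $j$ that some kept cost $q$ at the end of this prefix satisfies
$$\Psi(q,t)\le\mathrm{rank}(t)+j/n,\qquad\text{and } q_i=0\text{ whenever }P_i=0.$$
The empty path handles $j=0$. By Lemma 5(1), any pair with $\Psi(q,t)\le d+1$ satisfies
$$q_i\le t_i+(d+3)/M\le t_i+\varepsilon/2\quad\text{for all }i.\tag{$*$}$$

Add the weight of the next arc to $q$ and to $t$, obtaining $p$ and $t'$. By Lemma 5(2), $\Psi(p,t')\le\mathrm{rank}(t')+j/n$. If $p$ is a kept cost, we are done. Otherwise, a set $F$ of kept costs surrounds some $p'\le p$. Then $\Psi(p',t')\le\Psi(p,t')$, and $(*)$ shows that all coordinates of $p'$ are below $2$.

By Lemma 5(3), there is an affine function that bounds $\Psi(\cdot,t')$ from above on the cell of $p'$, with equality at $p'$. Its gradient $\sigma$ belongs to $\{0,\dots,M\}^d$, and we can take $\sigma_i=0$ when $p'_i<1/M$. Set $\alpha_i=0$ for these coordinates. For the others, write $p'_i=2^{m_i}\hat p'_i$ and set $\alpha_i=M\sigma_i2^{m_i}$. Since $1/M\le2^{m_i}\le1$, the vector $\alpha$ is a test, and $\sigma\cdot x=\alpha\cdot\hat x/M$ on the cell.

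The member $q'\in F$ that passes this test satisfies
$$\Psi(q',t')\le\Psi(p',t')+\delta\|\alpha\|/M\le\Psi(p',t')+1/n.$$
It also has the same zero coordinates as $p'$. This completes the induction. At the end of $P$, inequality $(*)$ shows that $q$ covers the cost of $P$. ◀

### 3.2 Sampling with d Representatives

Keeping one minimizer per test and per cell gives a small width but a large arity. To reduce the arity, we keep minimizers for more directions. The use of lexicographic minima below is borrowed from the theory of weak nets and Helly-type theorems [2, 9].

▶ **Lemma 7.** *There is a nonempty set $A^*$ of $\varepsilon^{-O(1)}$ nonnegative vectors of rank one with the following property. Let $Y\subset\mathbb R^d$ be finite and let $z\in\mathbb R^d$. Suppose that $\min_{y\in Y}\alpha\cdot y\le\alpha\cdot z$ for all $\alpha\in A^*$. Then some $F\subseteq Y$ with $|F|\le d$ satisfies $\min_{y\in F}\alpha\cdot y\le\alpha\cdot z$ for every test $\alpha$.*

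**Proof.** Let $A$ be the set of nonzero tests, rescaled to rank one. It lies in a hyperplane of dimension $d-1$. For $u\in\mathbb R^d$, put
$$C_u=\mathrm{conv}\{\alpha\in A:\alpha\cdot u>0\}.$$
There are $O(|A|^d)$ distinct such sets. Let $A^*$ consist of the lexicographic minima of all nonempty intersections of between $1$ and $d$ of them.

Suppose that $\bigcap_{y\in Y}C_{y-z}$ is nonempty, and let $\alpha$ be its lexicographic minimum. Apply Helly's theorem to these sets together with the convex set of points of the hyperplane that are lexicographically smaller than $\alpha$. It shows that $\alpha$ is already the minimum of an intersection of at most $d-1$ of the sets $C_{y-z}$. Thus $\alpha\in A^*$. But $\alpha\cdot(y-z)>0$ for all $y\in Y$, contrary to the hypothesis.

The intersection is therefore empty. By Helly's theorem again, $\bigcap_{y\in F}C_{y-z}=\emptyset$ for some $F\subseteq Y$ with $|F|\le d$. So no $\alpha\in A$ has $\alpha\cdot y>\alpha\cdot z$ for all $y\in F$. ◀

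▶ **Theorem 8.** *There is a rule of arity $d$ and width $\varepsilon^{-O(1)}$ that is safe for every $n$.*

**Proof.** Take the pairs of $\mathcal E_0$ with $|F|\le d$. Given $X$, keep in each occupied cell a minimizer of $\alpha\cdot\hat x$ for every $\alpha\in A^*$. By Lemma 7, each point of $X$ is surrounded by at most $d$ kept points. Only $(B+1)^d$ cells meet $[1,2]^d$. ◀

### 3.3 Sampling with Two Representatives

Two representatives suffice if the discarded point lies between them for all tests at once. This is a variant of the box-covering theorem of Bárány and Lehel [5]. We follow the proof of Pálvölgyi and Gyárfás [10], which builds on [3].

▶ **Theorem 9.** *There is a rule of arity $2$ and width $2^{\varepsilon^{-O(1)}}$ that is safe for every $n$.*

**Proof.** Take the pairs of $\mathcal E_0$ with $|F|\le2$. It suffices to treat a finite set $X$ inside one cell, and we identify each $x\in X$ with $\hat x$.

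Let $K=(B+1)^d$. The *type* of a nonzero vector $u$ is the list of signs of $\alpha\cdot u$ over all tests. There are $O(K^d)$ types, and they come in opposite pairs. Each choice of one type per pair defines a tournament on $X$, with an arc from $y$ to $x$ when $x-y$ has a chosen type.

The trace of the closed in-neighbourhood of $x$ on $v$ given points is determined by the signs of $vK$ affine functions of $x$. There are thus $O((vK)^d)$ traces, and the VC-dimension is $O(\log K)$. By the net theorem, each tournament has a dominating set of size $O(\log K)$. Let $Y$ be the union of these sets over all $2^{O(K^d)}$ tournaments.

Let $x\in X\setminus Y$. Suppose that every pair contains a type that no vector $x-y$ with $y\in Y$ has. Choosing these types gives a tournament in which $Y$ does not dominate $x$, a contradiction. So there are $y,y'\in Y$ such that $x-y$ and $x-y'$ have opposite types. Then $\{y,y'\}$ surrounds $x$. ◀

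## 4 Lower Bounds on the Width

### 4.1 One Representative

We show that the error an adversary can accumulate from a given cost defines a change of coordinates. In the new coordinates, a safe rule of arity one can only round by $O(\varepsilon/n)$.

Let $\to$ be a relation on $[1,2]^d$. A *chain* of length $\ell$ from $q_0$ is a sequence of points of $[1,2]^d$ of the form
$$q_0\le p_1\to q_1\le p_2\to q_2\le\dots\le p_\ell\to q_\ell.$$
Its *drift* is $\sum_j(q_j-p_j)$. Its *spine* is a path $s,v_1,\dots,v_\ell$ with arc weights $p_1,\ p_2-q_1,\dots,\ p_\ell-q_{\ell-1}$. Thus $q_\ell$ is the cost of the spine plus the drift.

The relation is *tame in coordinate $i$* if, for every chain with $1\le\ell\le n$, the drift is at most $\varepsilon$ times the cost of the spine in that coordinate. Put $\mu=2\varepsilon/n$.

▶ **Lemma 10.** *If $\to$ is tame in coordinate $i$, there is a function $g_i:[1,2]^d\to[0,2\varepsilon]$ such that:*

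1. *the function $h_i(p)=\varepsilon p_i-g_i(p)$ is order-preserving;*
2. *$p\to q$ implies $q_i+g_i(q)\le p_i+g_i(p)+\mu$.*

**Proof.** Define the *profit* of a chain as
$$\sum_{j=1}^{\ell}\big[(q_j-p_j)_i-\varepsilon\,(p_j-q_{j-1})_i-\mu\big].$$
The spine has cost $q_0+\sum_j(p_j-q_{j-1})$. By tameness, a chain of length $\ell\le n$ has profit at most $2\varepsilon-\mu\ell$. This bound is zero for $\ell=n$. Any chain splits into chains of length $n$ and one shorter chain, so its profit is at most $2\varepsilon$.

Let $g_i(p)$ be the supremum of the profits of the chains from $p$, including the empty chain. Then $0\le g_i(p)\le2\varepsilon$.

If $p\le p'$, a chain from $p'$ can start from $p$ instead, losing at most $\varepsilon(p'_i-p_i)$. This gives (1). If $p\to q$, putting this step before a chain from $q$ shows that $g_i(p)\ge q_i-p_i-\mu+g_i(q)$. This gives (2). ◀

▶ **Theorem 11.** *The smallest width of a safe rule of arity one is $\Theta((n/\varepsilon)^{d-1})$.*

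**Proof.** For the known upper bound, let $\{q\}$ eliminate $p$ when $q\le(1+\varepsilon)^{1/n}p$. Safety follows by induction along a simple path. Divide the first $d-1$ coordinates into intervals of ratio $(1+\varepsilon)^{1/n}$, and keep a point with the least last coordinate in each resulting box.

Now take any safe rule of arity one, and write $p\to q$ when $\{q\}$ eliminates $p$. Given a chain of length at most $n$, add to its spine an arc of weight $q_j$ from $s$ to each $v_j$. Keeping only this arc at $v_j$ defines a run, since the other extension reaching $v_j$ has cost $p_j$. By safety, $q_\ell$ covers the spine. So $\to$ is tame in every coordinate.

Let $g=(g_i)$ and $h=(h_i)$ be given by Lemma 10, and put $\Phi(p)=p+g(p)$. For $y\in[3/2,2]^d$, consider the map
$$p\longmapsto\frac{y+h(p)}{1+\varepsilon}.$$
It is order-preserving, and it sends $[1,2]^d$ to itself because $-\varepsilon\le h_i\le2\varepsilon$. By Tarski's theorem it has a fixed point $p$, and this point satisfies $\Phi(p)=y$. Hence the image of $\Phi$ contains $[3/2,2]^d$.

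Let $J=\lfloor1/(4\mu)\rfloor$. The grid $\frac32\mathbf 1+2\mu\{0,\dots,J\}^d$ has $dJ+1$ different ranks, so it contains at least $(J+1)^{d-1}/d$ points of equal rank. Let $X$ contain one preimage under $\Phi$ of each of these points.

For distinct $p,q\in X$, some coordinate of $\Phi(q)$ exceeds that of $\Phi(p)$ by at least $2\mu$. By Lemma 10(2), $p\to q$ is impossible. All of $X$ must therefore be kept, and $|X|\ge(n/(8\varepsilon))^{d-1}/d$. ◀

### 4.2 Fewer than d Representatives

With several representatives, an adversary faces many kept paths at once and must extend them all by the same arcs. The proof has two ingredients. The first is a large set in which any elimination pushes all representatives to the same side. The second is a single spine along which no kept path can cheaply avoid such pushes.

The large set is a sum over widely separated scales, like Szekeres's point sets without nearly flat angles [13].

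▶ **Lemma 12.** *For every integer $N\ge2$, there are positive integers $H=N^{O(1)}$ and $L=O(N\log N)$, and a set $X\subset\{0,\dots,2^L\}^d$ of $N^N$ points of equal rank, with the following property. For every $x\in X$ and every $F\subseteq X\setminus\{x\}$ with $1\le|F|<d$, some $\lambda\in\{0,\dots,H\}^d$ satisfies*
$$\lambda\cdot(y-x)\ge\|y-x\|\quad\text{for all }y\in F.$$

**Proof.** Put $m(b)=(b,b^2,\dots,b^{d-1},-b-\dots-b^{d-1})$, a vector of rank zero. For $1\le\ell\le N$, let $I_\ell=\{(\ell-1)N+1,\dots,\ell N\}$. Set $J=2dN^{2d}$, $H_0=d!\,J^d$ and $\beta=2H_0J+1$. For $b\in I_1\times\dots\times I_N$, define
$$x(b)=\sum_{\ell=1}^N\beta^\ell m(b_\ell).$$
If $b'\ne b$ and $\ell$ is the largest index where they differ, then
$$x(b')-x(b)=\beta^\ell(u+r),\qquad u=m(b'_\ell)-m(b_\ell),$$
where $\|u\|\le J$ and $\|r\|\le J/(\beta-1)=1/(2H_0)$.

Fix $b$ and between $1$ and $d-1$ other sequences $b'$. They give $\kappa\le d-1$ distinct pairs $(\ell,b'_\ell)$. Let $U$ be the $\kappa\times\kappa$ integer matrix whose rows are the first $\kappa$ coordinates of the corresponding vectors $u$.

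We claim that $U$ is invertible. A vector in its kernel gives a polynomial $f$ of degree at most $\kappa$, without constant term, such that $f(b'_\ell)=f(b_\ell)$ for all the pairs. If $\kappa_\ell$ pairs have index $\ell$, Rolle's theorem gives $\kappa_\ell$ roots of $f'$ in the interval spanned by $I_\ell$. These intervals are disjoint. So $f'$ has $\kappa$ roots and degree less than $\kappa$, which forces $f=0$.

Let $\lambda_0$ be the integer vector $|\det U|\,U^{-1}\mathbf 1$, padded with zeros to dimension $d$. By Cramer's rule, its entries are at most $H_0$ in absolute value. For each of the chosen sequences we have $\lambda_0\cdot u\ge1$, so
$$\lambda_0\cdot(u+r)\ge1/2,\qquad\text{while}\quad\|u+r\|\le2J.$$
In particular, the points $x(b)$ are distinct. Their differences have rank zero, so $\lambda=4J(\lambda_0+H_0\mathbf 1)$ has the required property with $H=8JH_0$.

All coordinates of the points $x(b)$ are $N^{O(N)}$ in absolute value. A common translation therefore gives $X$. ◀

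The spine will oscillate randomly at every scale. Given positive integers $L$ and $W$, put $T=W2^L$. For $0\le j\le L$, cut $\{0,\dots,T-1\}$ into consecutive *blocks* of length $2^j$. Let $U_j(t)$ be constant on each block and uniform in $\{0,\dots,2^j-1\}^d$, independently for all blocks and all $j$. Define
$$\gamma(t)=\sum_{j=0}^L\Big(2^j\lfloor t/2^j\rfloor\mathbf 1+U_j(t)\Big).$$
Each term is nondecreasing in $t$ and lies in $[0,T]^d$. So $\gamma$ is nondecreasing and stays in $[0,(L+1)T]^d$.

▶ **Lemma 13.** *Let $D\subseteq\mathbb Z^d$ and $0<\rho\le1$. Suppose that the expected number of $t$ with $\gamma(t)\in D$ is at least $\rho T$, and that*
$$\exp\!\big(\rho^2W/(2L^2)\big)>(3T)^{d+1}.$$
*Then some outcome of $\gamma$ has the following property. Let $e_0=0,e_1,\dots,e_T\in\mathbb Z^d$ satisfy $e_{t+1}\ne e_t$ whenever $\gamma(t)+e_t\in D$. Then the variation $V=\sum_t\|e_{t+1}-e_t\|$ is at least $\rho T/(10LW)$.*

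**Proof.** Let $f_0$ be the indicator of $D$. For $1\le j\le L$, let $f_j(x)$ be the average of $f_{j-1}$ over $x+\{0,\dots,2^j-1\}^d$. For all $j\ge0$ and all integer points,
$$|f_j(x)-f_j(x')|\le2^{-j}\|x-x'\|.$$
Put $\gamma_j=\gamma-\sum_{i\le j}U_i$. Then $\gamma_0=\gamma$, and $\gamma_L$ is deterministic. The hypothesis on the expectation says that $\sum_tf_L(\gamma_L(t))\ge\rho T$.

*Choice of the outcome.* Let $\eta=\rho/(2L)$. For $1\le j\le L$, put
$$\Delta_{j,t}(z)=f_{j-1}(\gamma_{j-1}(t)+z)-f_j(\gamma_j(t)+z).$$
Group the blocks of level $j$ into *windows* of $W$ consecutive blocks. Fix $z$ and condition on all $U_i$ with $i>j$. The averages of $\Delta_{j,t}(z)$ over the blocks are then independent and centred, and each ranges in an interval of length one. So the average over a given window is below $-\eta$ with probability at most $e^{-2\eta^2W}$.

There are fewer than $T$ windows over all levels. By the union bound, we can fix an outcome in which every window average is at least $-\eta$, simultaneously for all $z\in\{-T,\dots,T\}^d$.

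*Bound on the variation.* Consider a sequence $(e_t)$ as in the statement. We may assume that $V\le T$, so $\|e_t\|\le T$ for all $t$. Put $\Sigma_j=\sum_{t<T}f_j(\gamma_j(t)+e_t)$. Then
$$\Sigma_0\le V,\qquad\Sigma_L\ge\rho T-T2^{-L}V=\rho T-WV.$$

We have $\Sigma_{j-1}-\Sigma_j=\sum_t\Delta_{j,t}(e_t)$. In each window of level $j$, replace $e_t$ by its value at the start of the window. The function $\Delta_{j,t}$ is $(3\cdot2^{-j})$-Lipschitz, and the window has length $W2^j$. The sum over the window thus changes by at most $3W$ times the variation of $(e_t)$ inside it. Hence
$$\Sigma_{j-1}-\Sigma_j\ge-\eta T-3WV.$$
Summing over $j$ gives $V\ge\rho T/2-(3L+1)WV$. Since $1+(3L+1)W\le5LW$, the lemma follows. ◀

▶ **Theorem 14.** *There is a constant $c>0$, depending only on $d$, such that every safe rule of arity $d-1$ has width at least $\frac14\min(n^c,2^{\varepsilon^{-c}})$.*

**Proof.** Fix $N\ge2$ and take $X,H,L$ from Lemma 12. Let $\rho=\frac12(H+1)^{-d}$. We can choose $W=N^{O(1)}$ satisfying the inequality of Lemma 13, and then $T=W2^L=N^{O(N)}$.

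Suppose that $n\ge T$ and that the width is at most $N^N/2$. We show that $\varepsilon\ge N^{-O(1)}$.

*A frequent direction.* Multiply all costs in the rule by $R=(L+2)T$. The rule remains safe, and its width now refers to $[R,2R]^d$. For $\lambda\in\{0,\dots,H\}^d$, let $D_\lambda$ be the set of integer points $p$ that are eliminated by some set $F_p\subset\mathbb Z^d\setminus\{p\}$ with
$$\lambda\cdot(q-p)\ge\|q-p\|\quad\text{for all }q\in F_p.$$
Each translate $R\mathbf 1+\gamma(t)+X$ lies in $[R,2R]^d$, so at least half of its points are eliminated by other points of the translate. By Lemma 12, these points belong to $\bigcup_\lambda D_\lambda$.

By averaging, there are $x\in X$ and $\lambda$ such that $\pi(t)=R\mathbf 1+x+\gamma(t)$ lies in $D_\lambda$ for at least $\rho T$ values of $t$ in expectation. Fix the outcome given by Lemma 13 for $D=D_\lambda-R\mathbf 1-x$.

*The run.* Take a path $s,v_0,\dots,v_{T-1}$, the spine, whose prefix ending at $v_t$ has cost $\pi(t)$. We add arcs and choose kept paths for $t=0,1,\dots$ in turn. Consider each cost $p$ obtained by extending a kept path along the spine arc entering $v_t$.

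- If $p\notin D_\lambda$, keep this extension.
- If $p\in D_\lambda$, add an arc from $s$ to $v_t$ of weight $q$ for each $q\in F_p$, and keep these arcs instead.

This defines a run on a graph with $T\le n$ vertices besides $s$.

*The error.* Trace any kept cost at $v_{T-1}$ back through these decisions. At $v_t$, write the incoming cost as $\pi(t)+e_t$ and the resulting kept cost as $\pi(t)+e_{t+1}$. This sequence satisfies the condition of Lemma 13. Every step also satisfies $\lambda\cdot(e_{t+1}-e_t)\ge\|e_{t+1}-e_t\|$. Therefore
$$\lambda\cdot e_T\ge\frac{\rho T}{10LW}.$$
By safety, one of these kept costs covers the spine. For that cost, $e_T\le2\varepsilon R\mathbf 1$, and so $\lambda\cdot e_T\le2\varepsilon RdH$. We obtain
$$\varepsilon\ge\frac{\rho}{20\,dHL(L+2)W}\ge N^{-O(1)}.$$

*Choice of $N$.* There is thus a constant $c_0$ with the following property. If $N\ge2$, $n\ge N^{c_0N}$ and $\varepsilon\le N^{-c_0}$, then the width exceeds $N^N/2$.

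Let $N\ge1$ be the largest integer satisfying the last two inequalities, and put $c=1/(3c_0)$. By maximality,
$$n^c<(N+1)^{(N+1)/3}\qquad\text{or}\qquad\varepsilon^{-c}<N+1.$$
If $N=1$, the claimed bound is below $1$, and it holds trivially. If $N\ge2$, it follows from $(N+1)^{(N+1)/3}\le N^N$ and $2^N\le N^N$. ◀

In particular, for large $n$ and $\varepsilon=(\log_2n)^{-1/c}$, arity $d-1$ requires width $n^{\Omega(1)}$. By Theorem 8, one more representative brings the width down to $(\log n)^{O(1)}$.

## 5 What Does the Rank Order Cost?

The Meta Rank algorithm [7] assumes that every arc has positive rank, and processes paths by increasing rank. For each rank and each vertex, a function `Sample` receives the new paths and the paths already kept at that vertex. It selects some of the new paths, which are kept for good and extended along all outgoing arcs.

We call `Sample` *cost-based* if, for given $n$ and $\varepsilon$, the set of costs it selects is determined by the two sets of costs it receives. No such function can match Theorem 8, whatever the number of representatives.

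▶ **Theorem 15.**

1. *Every safe rank-monotone rule, of any arity, has width at least $n/(16\varepsilon)-1$.*
2. *Suppose that Meta Rank, with a cost-based `Sample`, covers all paths in every graph with positive arc ranks and at most $n$ vertices besides $s$. Then on some such graph it keeps at least $n/(16\varepsilon)-1$ paths at one vertex.*

**Proof.** Let $\omega$ be the width in case 1, and the largest number of paths ever kept at a vertex in case 2. We may assume that $\omega$ is finite.

Fix an even integer $N\ge1/\mu$. Consider the nonnegative points whose first two coordinates are multiples of $1/N$ and whose other coordinates equal $1$. Partition them into *lines* according to the value of $2p_1+p_2$. Moving *forward* on a line means adding $(1,-2,0,\dots,0)/N$, which lowers the rank. The *tail* of $p$ consists of $p$ and all later points of its line.

We associate a set $Z$ with each line.

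- In case 1, take at most $\omega$ points of the line in $[1,2]^d$ that represent all its points in $[1,2]^d$. Add all points of the line outside $[1,2]^d$.
- In case 2, take the costs kept when the points of the line are the weights of parallel arcs leaving $s$.

Suppose that the costs reaching a vertex form a tail. In case 1, it is legal to keep exactly those in $Z$, by rank-monotonicity. In case 2, the algorithm does keep exactly those, because a tail is an initial segment of the line in rank order.

The *stops* of a line are its points in $Z\cap[1,2]^d$, together with its last point in $[1,2]^d$. A line has at most $\omega+1$ stops. If $p\in[1,2]^d$ lies on a line and is not a stop, write $p\to q$, where $q$ is the next stop.

*This relation is tame in coordinate $1$.* Take a chain of length $\ell\le n$. Its spine has positive arc ranks, since for $j\ge2$ the point $q_{j-1}$ is a stop and $p_j$ is not. Add an arc from $s$ to $v_j$ for every point in the tail of $p_j$, with that point as weight.

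By induction, the costs reaching $v_j$ form the tail of $p_j$. Indeed, the kept ones then lie in $Z$, hence in the tail of $q_j$, and their extensions lie in the tail of $p_{j+1}$. So every kept cost at $v_\ell$ is at least $q_\ell$ in coordinate $1$. One of them covers the spine, which proves tameness.

*Counting the stops.* Let $h=h_1$ be given by Lemma 10. For each point $z$ of a line with $z\in[1,2]^d$ and $z_1<2$, put
$$\nabla(z)=h\big(z+(1/N,0,\dots,0)\big)-h(z)\ge0.$$
The sum of $\nabla$ telescopes for each of the $N+1$ values of $z_2$. Since $-\varepsilon\le h\le2\varepsilon$, the total is at most $3\varepsilon(N+1)$.

There are $N+1$ lines with $4\le2p_1+p_2\le5$, and each has at least $N/2$ points in $[1,2]^d$. Cut the sequence of these points after each stop. If a piece runs from $p$ to $q$, then
$$q_1-p_1-\mu\ \le\ h(q)-h(p)\ \le\sum_{z\text{ in the piece},\ z\ne q}\nabla(z).$$
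The first inequality follows from Lemma 10(2), and is trivial if $p=q$. The second holds because $h$ is order-preserving.

A line has at most $\omega+1$ pieces, so the sum of $\nabla$ along it is at least $1/2-(\omega+1)(1/N+\mu)$. Summing over the $N+1$ lines gives
$$1/2-2\mu(\omega+1)\le3\varepsilon\le1/4.$$
Hence $\omega+1\ge1/(8\mu)=n/(16\varepsilon)$. ◀

A single factor $n$ is also enough, in every dimension.

▶ **Theorem 16.** *There is a safe rank-monotone rule of arity $d$ and width $n\,\varepsilon^{-O(1)}$. It is implemented by a cost-based `Sample`. If arc ranks are positive and weight coordinates lie in $\{0\}\cup[1,C]$, then Meta Rank with this function covers all paths and keeps at most $n\,\varepsilon^{-O(1)}\log^{d-1}(2nC)$ paths per vertex.*

**Proof.** Let $\delta=1/(dMn)$, and take the rank-monotone pairs of $\mathcal E_\delta$ with $|F|\le d$. This rule is safe by Theorem 6.

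Scan the costs by increasing rank, breaking ties lexicographically. Discard $p$ if a kept cost dominates it. Otherwise, keep $p$ exactly when some $\alpha\in A^*$ satisfies $\alpha\cdot\hat p<\alpha\cdot\hat q-\delta$ for all costs $q$ already kept in the cell of $p$.

A cost discarded by domination is eliminated by the cost that dominates it. Any other discarded cost is surrounded by at most $d$ earlier kept costs, by Lemma 7 with $z=\hat p+\delta\mathbf 1$.

Inside a cell, $\alpha\cdot\hat x$ ranges over an interval of length at most one. So each $\alpha\in A^*$ causes at most $1+1/\delta$ insertions, and each cell keeps $n\,\varepsilon^{-O(1)}$ costs. This bounds the width.

When this scan is used as `Sample`, the kept costs at a vertex are pairwise incomparable. Kept paths are therefore simple, since a repeated vertex would give two comparable kept prefixes. So the algorithm terminates, its output is a run, and all kept cost coordinates lie in $\{0\}\cup[1,nC]$.

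As in [11], incomparable costs occupy at most one cell on each diagonal of the grid of cells. They thus occupy $O((B\log(2nC))^{d-1})$ cells. ◀

## 6 Conclusion

For rules that see only costs, there are two thresholds. A second representative removes the dependence of the width on the size of the graph, and a $d$-th representative makes this width polynomial in $1/\varepsilon$. The thresholds coincide for $d=2$, the dimension treated by the Frame algorithm of [7]. The weak framing property thus uses the right number of representatives, while the rank order in which it is applied costs a factor $n$.

Only the bound for arity one is tight in both $n$ and $\varepsilon$. The exponents of $1/\varepsilon$ in our other upper bounds are large, and we make no claim about practical performance. Finding the best exponent for arity $d$ is open even for $d=2$. It also remains to decide whether the arities $2,\dots,d-1$ give different exponents within the intermediate regime.
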